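\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\agg}{\mathcal{A}}

\title{The Aggregation Closure of General Integer Programs:\\ Exactly Which Recession Cones Guarantee Polyhedrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pashkovich, Poirrier and Pulyassary proved that packing and covering integer programs have polyhedral aggregation closures. We remove all sign restrictions and determine the recession cones for which their conclusion holds. All integer programs with a given recession cone $C\subseteq\R^n_+$ have polyhedral aggregation closures if and only if $(n-s)(s-d)\le 1$ for every face of $C$, where $d$ is the dimension of the face and $s$ is the size of its support. In particular, the closure is polyhedral for all systems that combine packing rows with covering rows, and for all programs in three variables. It fails to be polyhedral for a program with four variables and two rows. With continuous variables, the threshold again lies between three and four integer variables, and even a polytope can have a non-polyhedral closure.
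\end{abstract}

\section{Introduction}

A \emph{general} integer program asks for the best integer point in a polyhedron
\[
Q=\{x\in\R^n : x\ge 0 \text{ and } Ax\le b\},
\]
where the entries of $A\in\Z^{m\times n}$ and $b\in\Z^m$ have arbitrary signs. Each multiplier $\lambda\in\R^m_+$ gives a one-row relaxation $Q^\lambda=\{x\ge 0:\lambda^TAx\le\lambda^Tb\}$. The \emph{aggregation closure} of $Q$ is
\[
\agg(Q):=\bigcap_{\lambda\in\R^m_+}\agg(Q^\lambda),\qquad\text{where }\agg(Q^\lambda):=\conv(Q^\lambda\cap\Z^n).
\]
For a \emph{mixed-integer} program, given by $Q=\{(x,y)\in\R^n_+\times\R^p_+: Ax+Gy\le b\}$ with $G\in\Z^{m\times p}$, the definition is the same with $\Z^n\times\R^p$ in place of $\Z^n$.

This closure is due to Bodur, Del Pia, Dey, Molinaro and Pokutta~\cite{Bodur}, who studied packing programs ($A\ge0$) and covering programs ($A\le 0$). Dey, Iroume and Wang~\cite{DIW} examined its strength for matrices with entries of both signs. The underlying cuts are also known as knapsack cuts~\cite{FG}.

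The Chv\'atal--Gomory closure~\cite{Schrijver} and the split closure~\cite{CKS} of a rational polyhedron are polyhedra, and Bodur et al.\ asked the same question about $\agg(Q)$. They settled it for dense packing and covering matrices. Pashkovich, Poirrier and Pulyassary~\cite{PPP} settled it for all packing and covering integer programs. Del Pia, Gijswijt, Linderoth and Zhu~\cite{DGLZ} obtained the packing case independently and extended it to arbitrary downsets, and Zhu~\cite{Zhu} treated covering sets with infinitely many rows. All of these proofs depend on monotonicity. For arbitrary signs, Dash, G\"unl\"uk and Lee~\cite{DGL} proved polyhedrality of a weaker closure, in which a valid inequality is only translated until it meets a point of $\Z^n_+$.

We give a complete answer for general integer programs in terms of the recession cone of $Q$ (Theorem~\ref{thm:pure}). Its positive half contains the packing and covering theorems for $\agg(Q)$ from~\cite{PPP}. Its negative half shows that the aggregation closure, unlike the closures above, need not be a polyhedron. A smallest example, in the number of variables, is
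\begin{equation}\label{eq:example}
\{x\in\R^4_+ :\ 2x_1-3x_2\le 0,\quad 30x_3-30x_4-3x_2\le 23\}.
\end{equation}
We then turn to mixed-integer programs (Theorem~\ref{thm:mixed}), and show that every aggregation closure is locally polyhedral inside each face of $Q$ (Theorem~\ref{thm:local}). The papers~\cite{PPP,DGLZ,Zhu} also treat several simultaneous aggregations, which we do not consider.

\section{Our Technique}

With mixed signs, the sets $\agg(Q^\lambda)$ are not monotone, and for irrational $\lambda$ they need not be polyhedra. We therefore replace the induction on coordinates in~\cite{PPP} by an induction on the faces of $Q$. This plan comes from the Chv\'atal--Gomory closure. Schrijver~\cite{Schrijver} lifts cuts from a face to the whole polyhedron. Dadush, Dey and Vielma~\cite{DDV} and Dunkel and Schulz~\cite{DS} first describe the closure on the boundary, and then show that finitely many further cuts suffice. See~\cite{CP} for the behavior of other closures on faces.

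For aggregation cuts, we prove that the step from the boundary to the interior always works. It uses Dickson's lemma, as do~\cite{Averkov,PPP,DGLZ}, together with a limiting argument for irrational directions. Lifting, on the other hand, can fail. We show that a cut that does not lift produces a chain of four distinct subspaces, which our condition on the recession cone rules out. When the condition is violated, we construct an inequality on a face that can be lifted with arbitrarily small error but never exactly. This is impossible if the closure is a polyhedron.

\section{General Integer Programs}\label{sect:pure}

Write $[m]=\{1,\dots,m\}$ and $t^+=\max\{t,0\}$. The support $\supp(F)$ of a set or a vector is the set of coordinates that do not vanish identically on it. For $\sigma\subseteq[n]$, let $\R^\sigma$ be the space of vectors with support contained in $\sigma$.

\begin{definition}
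A polyhedral cone $C\subseteq\R^n_+$ is \emph{tame} if each of its faces $F$, including $C$ itself, satisfies
\[
\big(n-|\supp(F)|\big)\cdot\big(|\supp(F)|-\dim F\big)\le 1.
\]
\end{definition}

\begin{theorem}\label{thm:pure}
Let $C\subseteq\R^n_+$ be a rational polyhedral cone.
\begin{enumerate}[(a)]
\item If $C$ is tame, then for every integer program $Q\subseteq\R^n_+$ with recession cone $C$, the closure $\agg(Q)$ is a rational polyhedron. It is the intersection of the sets $\agg(Q^\lambda)$ over finitely many rational $\lambda$.
\item If $C$ is not tame, then there is an integer program $Q\subseteq\R^n_+$ with recession cone $C$ such that $\agg(Q)$ is not a polyhedron.
\end{enumerate}
\end{theorem}

Faces of $\R^n_+$ are tame, since the second factor is zero. This covers packing programs, covering programs, all systems made of packing rows and covering rows, and all polytopes. Cones whose nonzero points have only positive coordinates are tame as well. Finally, a violating face has $1\le\dim F\le n-3$, so every cone is tame when $n\le3$.

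We prove (a) in this section and (b) in the next. We work in $\R^{n+1}$, with coordinates $z_0,\dots,z_n$, and identify directions in $\R^n$ with vectors having $z_0=0$. Let
\[
S:=\{z\in\Z^{n+1}_+: z_0\le 1\},\qquad R:=\{z\in\R^{n+1}_+:z_0=0\}.
\]
Row $i$ becomes the linear form $a_i(z_0,x):=A_ix-b_iz_0$. Put $a:=(a_1,\dots,a_m)$ and $h_\lambda:=\sum_i\lambda_ia_i$. For $K\subseteq[m]$, let
\[
W_K:=\{z: a_i(z)=0\text{ for all }i\in K\},\qquad S_K:=S\cap W_K,\qquad R_K:=R\cap W_K.
\]

\begin{definition}
A \emph{pair} $(f,\lambda)$ consists of a linear form $f$ on $\R^{n+1}$ and a vector $\lambda\in\R^m_+$. It is \emph{valid on} $T\subseteq S$ if $f+h_\lambda^+\ge0$ on $T$. A point $(z,s)\in\R^{n+1}\times\R^m$ \emph{satisfies} it if $f(z)+\lambda^Ts\ge0$. A \emph{$K$-cut} is a rational pair that is valid on $S_K$, and a \emph{cut} is an $\emptyset$-cut.
\end{definition}

If $(f,\lambda)$ is a cut, then $f(1,x)\ge0$ holds on $\agg(Q^\lambda)$. Theorem~\ref{thm:pure} needs only $s=0$. We allow general $s$ because it will represent the continuous variables in Section~\ref{sect:mixed}.

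For a set $\Phi$ of pairs, let $\Pi(\Phi)$ be the set of points satisfying all of them. Let $H(T)$ be the set of points satisfying all pairs, rational or not, that are valid on $T$. Note that $H(T)$ grows with $T$. Finite sets $T$ will serve to certify membership in the closure.

\begin{lemma}\label{lem:test}
Let $T\subseteq S$ be finite and $((1,x),s)\in H(T)$. For every $\lambda\in\R^m_+$, the point $(x,\lambda^Ts)$ lies in the convex hull of
\[
Y_\lambda:=\{(x',\eta)\in\Z^n_+\times\R:\eta\ge h_\lambda(1,x')^+\}.
\]
\end{lemma}
\begin{proof}
The point $((1,x),\lambda^Ts)$ lies in the cone generated by $(0,1)$ and the vectors $(z,h_\lambda(z)^+)$, $z\in T$. Otherwise some form $f(z)+\theta\eta$ is nonnegative on these generators and negative at the point. Then $\theta\ge0$, and $(f,\theta\lambda)$ is valid on $T$ but violated by $((1,x),s)$.

Generators with $z_0=1$ give points of $Y_\lambda$. Since $h_\lambda^+$ is subadditive, adding a generator with $z_0=0$ maps $Y_\lambda$ into itself. Hence adding any nonnegative multiple of it maps $\conv(Y_\lambda)$ into itself.
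\end{proof}

We use Dickson's lemma in the following standard form.

\begin{lemma}\label{lem:dickson}
Let $W$ be a rational subspace, $g$ a real linear form on $W$, and $Z\subseteq\{z\in S\cap W:g(z)\le0\}$. Let $R'$ be a rational polyhedral cone containing $\{r\in R\cap W:g(r)\le 0\}$. Then $Z\subseteq Z'+R'$ for some finite $Z'\subseteq Z$.
\end{lemma}
\begin{proof}
The set $Z$ lies in a polyhedron whose recession cone is contained in $R'$. Let $r^1,\dots,r^N$ be integer generators of $R'$. By rounding down coefficients, we can write each $z\in Z$ as $\bar z+\sum_jk_jr^j$, with $k\in\Z^N_+$ and $\bar z$ in a fixed finite set. For each $\bar z$, the vectors $k$ that occur have finitely many minimal elements. The corresponding points form $Z'$.
\end{proof}

For rational $g$ we may take $R'=\{r\in R\cap W:g(r)\le0\}$, whose integer generators lie in $S\cap W$. This gives the next statement.

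\begin{corollary}\label{cor:finite}
For a rational subspace $W$, the cone $\cone(S\cap W)$ is generated by finitely many points of $S\cap W$. If $g$ is a rational linear form and $N=\{z\in S\cap W:g(z)<0\}$, then $N\subseteq\cone(N')+(R\cap W\cap\ker g)$ for some finite $N'\subseteq N$.
\end{corollary}

We now study sequences of pairs indexed by $t\to\infty$. The word ``eventually'' means for all large $t$. The threshold, like the $o(\cdot)$ and $O(\cdot)$ terms, may depend on the point under consideration. By a diagonal argument, we can pass to a subsequence on which countably many given real sequences have eventually constant sign and converge in $[-\infty,\infty]$.

\begin{lemma}\label{lem:sequence}
Let $f_t,h_t$ be linear forms on a rational subspace $W$, with $h_t\to h$. Suppose that for each $z\in S\cap W$, eventually $f_t(z)+h_t(z)^+\ge0$ and $h_t(z)$ has constant sign. After passing to a subsequence, there are a rational polyhedral cone $D\subseteq W$ and numbers $\alpha_t\in[0,1]$ such that
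\begin{enumerate}[(i)]
\item $D$ contains $Z:=\{z\in S\cap W: h_t(z)\le0\text{ eventually}\}$;
\item for each $c\in D$, eventually $f_t(c)\ge-\alpha_t\big(h_t(c)+o(1)\big)$;
\item $\alpha_t\to0$ or $D=\cone(S\cap W)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $f_t(z)$ has eventually constant sign for each rational $z\in W$. The set $Z$ contains every $z\in S\cap W$ with $h(z)<0$. Each $z\in Z$ has $h(z)\le0$, and $f_t(z)\ge0$ eventually. It suffices to verify (ii) on generators of $D$.

Fix integer generators of $R\cap W$. The cone $\{r\in R\cap W:h(r)\le0\}$ is generated by those with $h\le0$, together with the vectors
\[
r+\tau r',\qquad \tau=-h(r)/h(r'),
\]
where $r,r'$ are generators with $h(r)<0<h(r')$.

\emph{Case 1: for some such $r,r'$, the number $\tau$ is irrational, and for every rational $q>\tau$ we have $f_t(r+qr')<0$ eventually.} For rational $0\le q<\tau$, a positive multiple of $r+qr'$ lies in $Z$, so $f_t(r+qr')\ge0$ eventually. Thus $f_t(r')<0$ eventually, and $-f_t(r)/f_t(r')\to\tau$. Put $\alpha_t:=-f_t(r')/h_t(r')$. The hypothesis at $r'$ shows that eventually $\alpha_t\in(0,1]$. Moreover, $f_t/\alpha_t\to-h$ at both $r$ and $r'$.

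Let $z\in S\cap W$ and $\delta>0$. Since $\tau$ is irrational, $h(\Z_+r+\Z_+r')$ is dense in $\R$. So some $w\in\Z_+r+\Z_+r'$ satisfies $-\delta<h(z+w)<0$. Then $z+w\in Z$, and
\[
\liminf_t f_t(z)/\alpha_t\ \ge\ -\lim_t f_t(w)/\alpha_t\ =\ h(w)\ \ge\ -h(z)-\delta.
\]
As $\delta$ is arbitrary, the lemma holds with $D=\cone(S\cap W)$.

\emph{Case 2: otherwise.} Replace each $r+\tau r'$ with irrational $\tau$ by a vector $r+qr'$, where $q>\tau$ is rational and $f_t(r+qr')\ge0$ eventually. Since $r$ is also on our list of generators, the new list generates a rational cone $R'$ containing the old one. Scale its generators to be integral. Lemma~\ref{lem:dickson} gives a finite $Z'\subseteq Z$ such that $D:=\cone(Z')+R'$ satisfies (i).

At each generator of $D$, the form $f_t$ is eventually nonnegative, except possibly at generators $r$ of $R'$ with $h(r)=0$. Let $\gamma_t$ be the maximum of $0$ and the values $-f_t(r)$ at these exceptional generators. Since eventually $-f_t(r)\le h_t(r)^+$, we have $\gamma_t\to0$. If $\gamma_t=0$ eventually, take $\alpha_t=0$.

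Otherwise $\gamma_t>0$ eventually. Let $\beta_t$ be the minimum of $1$ and the values $f_t(c)$ at the generators $c$ of $D$ with $h(c)<0$. For such $c$, every exceptional $r$ and every $k\in\Z_+$, we have $c+kr\in Z$. Hence $f_t(c)\ge k\gamma_t$ eventually, and so $\gamma_t/\beta_t\to0$. Take $\alpha_t:=\sqrt{\beta_t\gamma_t}$, which tends to $0$. Then (ii) holds at generators with $h<0$ because $\alpha_t=o(\beta_t)$. It holds at the others because there $h\ge0$ and $f_t\ge-\gamma_t=-o(\alpha_t)$.
\end{proof}

Our induction runs over the faces of the cone $E:=\{(z,s):z\ge0,\ s\ge0,\ s\ge a(z)\}$ of the form
\[
E_{I,J}:=\{(z,s)\in E:\ s_i=0\text{ for }i\in I,\ \ s_i=a_i(z)\text{ for }i\in J\},\qquad I,J\subseteq[m].
\]
We write $(I',J')\succ(I,J)$ if $I'\supseteq I$, $J'\supseteq J$ and $(I',J')\ne(I,J)$. The next lemma is the step from the boundary to the interior. It makes no assumption on $A$.

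\begin{lemma}\label{lem:interior}
Let $K=I\cap J$, let $B\subseteq E_{I,J}$ be a polyhedral cone, and let $T_0\subseteq S_K$ be finite. Suppose that $B\cap E_{I',J'}\subseteq H(T_0)$ whenever $(I',J')\succ(I,J)$. Then $B\cap\Pi(\Phi)\subseteq H(T)$ for some finite set $\Phi$ of $K$-cuts and some finite $T\subseteq S_K$.
\end{lemma}
\begin{proof}
Exhaust the $K$-cuts by increasing finite sets $\Phi_t$, and exhaust $S_K$ by increasing finite sets $T_t\supseteq T_0$. By Corollary~\ref{cor:finite}, we may assume that $T_1$ generates $\cone(S_K)$, and that $\Phi_1$ contains pairs $(f,0)$ describing this cone. If the lemma is false, then for each $t$ some pair $(f_t,\lambda_t)$ is valid on $T_t$ and violated by a point of $B\cap\Pi(\Phi_t)$.

\emph{Step 1: normalization.} The entries of $\lambda_t$ indexed by $K$ affect neither property, so we set them to zero. By the choice of $T_1$ and $\Phi_1$, we still have $\lambda_t\ne0$. Scale so that $\one^T\lambda_t=1$, and pass to a subsequence with $\lambda_t\to\lambda$. The limit has a positive entry outside $I$ or a positive entry outside $J$. The substitution
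\[
a\mapsto-a,\qquad s\mapsto s-a(z),\qquad (f,\mu)\mapsto(f+h_\mu,\mu)
\]
preserves validity and satisfaction, and exchanges $I$ with $J$. So we may assume that $\lambda$ has a positive entry outside $J$.

Let $h_t:=h_{\lambda_t}$ and $\rho_t:=\sum_{i\notin I}\lambda_{t,i}$. We may assume that $h_t(z)$ has eventually constant sign for each $z\in S_K$, and that $\rho_t$ is either always zero or always positive.

\emph{Step 2: two cones.} Lemma~\ref{lem:sequence}, applied to $f_t,h_t$ on $W_K$, gives $D$ and $\alpha_t$.

If $\rho_t>0$, we may assume that $h_t(z)/\rho_t$ converges in $[-\infty,\infty]$ for each $z\in S_K$. Let $V$ be the span of the points where the limit is finite. Since $(f_t+h_t)+(-h_t)^+=f_t+h_t^+$, Lemma~\ref{lem:sequence} applies on $V$ to the forms $(f_t+h_t)/\rho_t$ and $-h_t/\rho_t$. It gives $D'\subseteq V$ and $\alpha'_t$. If $\rho_t=0$, put $D':=\{0\}$ and $\alpha'_t:=0$.

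In both cases, $D'$ contains every $z\in S_K$ for which $h_t(z)$ is eventually positive and $O(\rho_t)$. Moreover, each $c'\in D'$ eventually satisfies
\begin{equation}\label{eq:second}
h_t(c')=O(\rho_t),\qquad (f_t+h_t)(c')\ge\alpha'_t\big(h_t(c')-o(\rho_t)\big).
\end{equation}

\emph{Step 3: finitely many $K$-cuts force a decomposition.} Consider the rational polyhedral cone
\[
\Delta:=\{(c+c',s): c\in D,\ c'\in D',\ s\ge a(c')\}.
\]
We claim that $B\cap\Pi(\Phi_{t_0})\subseteq\Delta$ for some $t_0$. Let $f(z)+\mu^Ts\ge0$ be one of finitely many rational inequalities describing $\Delta$. Then $\mu\ge0$, $f\ge0$ on $D$, and $f+h_\mu\ge0$ on $D'$. Let
\[
U:=\{\nu\in\R^m_+:\nu_i\le\mu_i\text{ for }i\notin I\}.
\]
It suffices to find a $K$-cut $(f,\nu)$ with $\nu\in U$, because it implies our inequality on $E_{I,J}$.

Let $N:=\{z\in S_K:f(z)<0\}$. By Corollary~\ref{cor:finite}, $N$ is contained in $\Gamma:=\cone(N')+(R_K\cap\ker f)$ for a finite $N'\subseteq N$. If $f+h_\nu\ge0$ on $\Gamma$ for some $\nu\in U$, then $\nu$ can be chosen rational and we are done. Otherwise, separating the polyhedron $\{f+h_\nu:\nu\in U\}$ from the dual cone of $\Gamma$ gives $w\in\Gamma$ with
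\[
f(w)+h_\nu(w)<0\qquad\text{for all }\nu\in U.
\]
In particular, $f(w)<0$, and $a_i(w)\le0$ for $i\in I$.

Since $f(w)<0$, some point of $N'$ has a positive coefficient in the representation of $w$. The set $N$ is invariant under adding integer points of $R_K\cap\ker f$, so this point can absorb the part of $w$ lying in that cone. Thus $w=\sum_j\beta_jz^j$, a nonempty finite sum with $\beta_j>0$ and $z^j\in N$. No $z^j$ lies in $D$, so $h_t(z^j)>0$ eventually. On the other hand,
\[
\sum_j\beta_jh_t(z^j)=h_t(w)\le\sum_{i\notin I}\lambda_{t,i}\,a_i(w)=O(\rho_t).
\]
Hence every $z^j$ lies in $D'$, and $f(w)+h_\mu(w)\ge0$. This contradicts $\mu\in U$ and proves the claim.

\emph{Step 4: the contradiction.} The cone $B\cap\Pi(\Phi_{t_0})$ is finitely generated. On a subsequence, one fixed generator $(z,s)$ therefore violates every $(f_t,\lambda_t)$. It is not in $H(T_0)$, so by hypothesis $s_i>0$ for all $i\notin I$, and $s_i>a_i(z)$ for all $i\notin J$. Consequently, for some $\delta>0$, eventually
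\[
\lambda_t^Ts\ge\delta\rho_t\qquad\text{and}\qquad\lambda_t^T(s-a(z))\ge\delta.
\]
By Step 3, we can write $z=c+c'$ with $c\in D$, $c'\in D'$ and $d:=s-a(c')\ge0$. Lemma~\ref{lem:sequence}(ii) and~\eqref{eq:second} give
\begin{align*}
f_t(z)+\lambda_t^Ts&=f_t(c)+(f_t+h_t)(c')+\lambda_t^Td\\
&\ge-\alpha_t\big(h_t(c)+o(1)\big)+\alpha'_t\big(h_t(c')-o(\rho_t)\big)+\lambda_t^Td\\
&=\alpha_t\big(\lambda_t^T(s-a(z))-o(1)\big)+\alpha'_t\big(\lambda_t^Ts-o(\rho_t)\big)+(1-\alpha_t-\alpha'_t)\lambda_t^Td\\
&\ge\alpha'_t\,\delta\rho_t/2+(1-\alpha_t-\alpha'_t)\lambda_t^Td.
\end{align*}
We show that the last expression is eventually nonnegative, which contradicts the choice of $(z,s)$. If $D=\cone(S_K)$, we may choose $c=z$ and $c'=0$, and use $\alpha'_t=0$ in the computation. Otherwise $\alpha_t\to0$. For large $t$ with $\alpha'_t\le1/2$, both terms are nonnegative. For $\alpha'_t>1/2$, the first term is at least $\delta\rho_t/4$. The second is at least $-\alpha_t\lambda_t^Td=-o(\rho_t)$, because $\lambda_t^Td=\lambda_t^Ts-h_t(c')=O(\rho_t)$.
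\end{proof}

It remains to turn $K$-cuts into cuts.

\begin{definition}
A $K$-cut \emph{lifts along} $i\in K$ if some $(K\setminus\{i\})$-cut implies it on $E_{K,K}$.
\end{definition}

\begin{lemma}\label{lem:lift}
Suppose that the $K$-cut $(f,\mu)$ does not lift along $i\in K$. Let $h:=h_\mu$ and $L:=\{z\in W_K:z_0=0\}$. Then
\begin{enumerate}[(i)]
\item $\dim L\le n-1$;
\item there are integer vectors $r,r'\in R_K$ with $h(r)>0$ and $f(r+r')=h(r+r')=0$;
\item every rational $\bar r\in R_K$ with $f(\bar r)=h(\bar r)=0$ satisfies $L\not\subseteq\R^{\supp(\bar r)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K':=K\setminus\{i\}$. We have $W_K\ne W_{K'}$, since otherwise $(f,\mu)$ is itself a $K'$-cut. Because $\max\{f,f+h\}\ge0$ on the cone $R_K$, Farkas' lemma shows that the rational interval
\[
\Theta:=\{\theta\in[0,1]: f+\theta h\ge0\text{ on }R_K\}
\]
is nonempty.

We first show that any $K$-cut for which $\Theta$ contains two rationals $\theta_1<\theta_2$ lifts. Let $\bar\theta$ be their mean, and consider $(f-M\bar\theta a_i,\ \mu+Me_i)$ for a large integer $M$. This pair agrees with $(f,\mu)$ on $E_{K,K}$ and is valid on $S_K$. For $j=1,2$,
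\[
f-M\bar\theta a_i+(h+Ma_i)^+\ \ge\ f+\theta_jh+M(\theta_j-\bar\theta)a_i,
\]
and the right-hand side is nonnegative on $R_K$. For large $M$, Corollary~\ref{cor:finite} shows that it is nonnegative on $S_{K'}\cap\{a_i<0\}$ when $j=1$, and on $S_{K'}\cap\{a_i>0\}$ when $j=2$. So the pair is a $K'$-cut.

In our situation, therefore, $\Theta=\{\theta\}$. Put $g:=f+\theta h$. If $g\ge0$ on $S_K$, then $(g,0)$ is a $K$-cut, and it lifts by the previous paragraph. It also implies $(f,\mu)$ on $E$, where $\mu^Ts\ge\theta h(z)$. Hence some $z^*\in S_K$ has $g(z^*)<0$. Necessarily $z^*_0=1$, and (i) follows because $W_K\ne\R^{n+1}$.

If $\theta<1$, then, as $\theta$ cannot be increased, some integer generator $r'$ of $R_K$ has $g(r')=0>h(r')$. Likewise, if $\theta>0$, some integer generator $r$ has $g(r)=0<h(r)$. The value $\theta=0$ is impossible, since $f+h^+$ would be negative at $z^*+kr'$ for large $k$. The points $z^*+kr$ exclude $\theta=1$ in the same way. So both $r$ and $r'$ exist, and scaling them to make $h(r+r')=0$ gives (ii).

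For (iii), we adapt Schrijver's lifting argument~\cite{Schrijver}. Suppose that $\bar r$ is a counterexample, scaled to be integral. Let $z\in W_K$ be an integer point with $z_0\in\{0,1\}$. Then $z-z_0z^*\in L\subseteq\R^{\supp(\bar r)}$, so $z+k\bar r\in S_K$ for large $k$. Therefore $f(z)+h(z)^+\ge0$.

Choose an integer $\zeta\in W_{K'}$ for which $a_i(\zeta)$ is positive and as small as possible. By adding integer multiples of $z^*$ and $r'$, we arrange that $\zeta_0=0$ and $h(\zeta)\le0$. The map
\[
P(z):=z-\frac{a_i(z)}{a_i(\zeta)}\,\zeta
\]
sends $S_{K'}$ to integer points of $W_K$, preserves $z_0$, and fixes $W_K$. Also $h\circ P=h+Ma_i$ with $M=-h(\zeta)/a_i(\zeta)\ge0$. Thus $(f\circ P,\ \mu+Me_i)$ is a $K'$-cut that agrees with $(f,\mu)$ on $E_{K,K}$, a contradiction.
\end{proof}

When $s=0$, we are free to change the multiplier of a pair. We use this freedom to move the obstruction in Lemma~\ref{lem:lift} into the recession cone.

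\begin{lemma}\label{lem:tame}
Suppose that $C=\{x\ge0:Ax\le0\}$ is tame. For every $K$-cut $(f,\mu)$ and every $i\in K$, some $K$-cut $(f,\mu')$ lifts along $i$.
\end{lemma}
\begin{proof}
Let $N:=\{z\in S_K:f(z)<0\}$ and $R':=R_K\cap\ker f$. If $N=\emptyset$, then $(f,0)$ is a $K$-cut, and it lifts by Lemma~\ref{lem:lift}(ii). So let $N\ne\emptyset$. We have $h_\mu>0$ on $N$. Since $N$ is invariant under adding integer points of $R'$, it follows that $h_\mu\ge0$ on $R'$.

Choose a rational $\nu$ in the relative interior of the cone
\[
\Lambda:=\{\lambda\in\R^m_+:h_\lambda\ge0\text{ on }R'\},
\]
and let $\mu':=M\mu+\nu$ for a large integer $M$. By Corollary~\ref{cor:finite}, $f+h_{\mu'}\ge0$ on $N$, so $(f,\mu')$ is a $K$-cut. Suppose that it does not lift along $i$. Put $h:=h_{\mu'}$, and take $L,r,r'$ from Lemma~\ref{lem:lift}.

The vector $r+r'$ lies in $R'\cap\ker h$, so $h_\nu(r+r')=0$. By the choice of $\nu$, we get $h_\lambda(r+r')=0$ for all $\lambda\in\Lambda$. Farkas' lemma now gives a rational $r''\in R'$ such that $\bar r:=r+r'+r''$ satisfies $A\bar r\le0$. Thus $\bar r\in C\cap R'$. Since $h(\bar r)\ge0$, every row in the support of $\mu'$ vanishes at $\bar r$. So does every row in $K$.

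Let $F$ be the smallest face of $C$ containing $\bar r$, and let $\sigma:=\supp(\bar r)=\supp(F)$. Rows that vanish at $\bar r$ vanish on $F$, so $\lin(F)\subseteq L\cap\R^\sigma\cap\ker h$. Since $0\le r\le\bar r$, the vector $r$ lies in $L\cap\R^\sigma$, but not in $\ker h$. Together with Lemma~\ref{lem:lift}(i) and (iii), this gives
\begin{equation}\label{eq:chain}
\lin(F)\ \subsetneq\ L\cap\R^\sigma\ \subsetneq\ L\ \subsetneq\ \R^n.
\end{equation}
Hence $n-|\sigma|$ and $|\sigma|-\dim F$ are positive integers with sum at least $3$. Their product is at least $2$, contradicting tameness.
\end{proof}

\begin{lemma}\label{lem:induction}
Let $I_0\subseteq[m]$. Suppose that for all $K\subseteq[m]$ and $i\in K$, every $K$-cut is implied on $E_{I_0\cup K,K}$ by a $(K\setminus\{i\})$-cut. Then $E_{I_0,\emptyset}\cap\Pi(\Phi)\subseteq H(T)$ for some finite set $\Phi$ of cuts and some finite $T\subseteq S$.
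\end{lemma}
\begin{proof}
For all $I\supseteq I_0$ and all $J$, we find a finite set $\Phi_{I,J}$ of cuts and a finite set $T_{I,J}\subseteq S_{I\cap J}$ with $E_{I,J}\cap\Pi(\Phi_{I,J})\subseteq H(T_{I,J})$. We use downward induction on $|I|+|J|$.

Let $\Phi_0$ and $T_0$ be the unions of the sets found for all $(I',J')\succ(I,J)$. They are empty when $I=J=[m]$. Apply Lemma~\ref{lem:interior} to $B=E_{I,J}\cap\Pi(\Phi_0)$. It yields $T_{I,J}$ and finitely many $(I\cap J)$-cuts. By removing one index at a time, we replace each of these by a cut that implies it on $E_{I,J}$. These cuts and $\Phi_0$ form $\Phi_{I,J}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}(a)]
Take $I_0=[m]$, so that $s=0$. By Lemma~\ref{lem:tame}, the hypothesis of Lemma~\ref{lem:induction} holds. Let $\Phi$ and $T$ be the resulting sets. Let $\Lambda$ consist of the unit vectors of $\R^m$ and the multipliers occurring in $\Phi$. Then
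\[
\agg(Q)\subseteq\bigcap_{\lambda\in\Lambda}\agg(Q^\lambda)\subseteq\{x\in Q: f(1,x)\ge0\text{ for all }(f,\mu)\in\Phi\}.
\]
If $x$ lies in the last set, then $((1,x),0)\in H(T)$. For each $\lambda\in\R^m_+$, Lemma~\ref{lem:test} writes $(x,0)$ as a convex combination of points of $Y_\lambda$. All of them have $\eta=0$, so $x\in\agg(Q^\lambda)$. The three sets therefore coincide.
\end{proof}

\section{Integer Programs with Non-Polyhedral Closures}\label{sect:negative}

All our examples are built from three affine functions of $(u,v,w)\in\R^3$:
\[
g_1:=2u-3v,\qquad g_2:=30w-3v-23,\qquad \varphi:=2w-v/2.
\]
The rows will be $g_1\le0$ and $g_2\le0$. The next two lemmas say that the inequality $\varphi\le0$ can be lifted from the face $g_1=0$ approximately, but not exactly.

\begin{lemma}\label{lem:approx}
For every $M>0$, each integer point $(u,v,w)$ with $v\ge0$ satisfies
\[
\varphi+\tfrac{M}{15}\,g_1\ \le\ (Mg_1+g_2)^++\tfrac2M\big(|g_2|+23\big).
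\]
\end{lemma}
\begin{proof}
Suppose that $g_1=0$. Then $v$ is even and $\varphi$ is an integer. If $\varphi\ge1$, then $w\ge1$, and $g_2=6\varphi+18w-23\ge6\varphi-5\ge\varphi$. Hence $\varphi\le g_2^+$.

Now suppose that $|g_1|\ge1$, and let $\eta:=Mg_1+g_2$. From $15\varphi\le g_2+23$ we obtain
\[
\varphi+\tfrac M{15}g_1-\eta^+\ \le\ \tfrac1{15}(\eta+23)-\eta^+\ \le\ \tfrac1{15}(23-|\eta|).
\]
The last expression is less than $2$. If it is positive, then $M\le|Mg_1|\le|g_2|+23$, which proves the inequality.
\end{proof}

Let $q^0:=(0,1,0)$, $q^1:=(\frac35,\frac25,\frac45)$ and $q^2:=(\frac{18}5,\frac{12}5,1)$. The function $g_2$ is negative at all three points. The function $g_1$ is negative at $q^0$ and zero at $q^1$ and $q^2$.

\begin{lemma}\label{lem:nolift}
Let $\ell$ be a positive multiple of $g_1$, or an affine function that is negative at $q^0,q^1,q^2$. For every $\beta\in\R$, there is an integer point $(u,v,w)$ with $0\le u,v\le4$ at which $\ell<0$ and $\varphi+\beta g_1>0$.
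\end{lemma}
\begin{proof}
If the coefficient of $w$ in $\ell$ is not positive, take $(0,1,w)$ with $w$ large. Otherwise, scale so that $\ell=w-c_0-c_1u-c_2v$, and let $\kappa:=3c_1+2c_2$. Negativity at $q^1$ and $q^2$ means that
\[
5c_0+\kappa>4\qquad\text{and}\qquad c_0+6\kappa/5>1.
\]
Write $\varphi+\beta g_1=2w-d_1u-d_2v$, and note that $3d_1+2d_2=1$. Suppose that the desired point does not exist.

For $j=1,2$, let $k_j$ be the largest integer strictly below $c_0+c_j$. Then $3k_1+2k_2\ge5c_0+\kappa-5>-1$. The points $(1,0,k_1)$ and $(0,1,k_2)$ have $\ell<0$, so $2k_j\le d_j$. This gives $3k_1+2k_2\le1/2$, and therefore $3k_1+2k_2=0$. Now $3(d_1-2k_1)+2(d_2-2k_2)=1$, and both terms are nonnegative. Hence $d_j-2k_j\le1/2$ for $j=1,2$.

Since $3(c_1-k_1)+2(c_2-k_2)=\kappa$, some $j$ has $c_j-k_j\ge\kappa/5$. At the point with $(u,v)=(3,2)+e_j$ and $w=k_j+1$, we have
\[
\ell\le1-c_0-6\kappa/5<0\qquad\text{and}\qquad\varphi+\beta g_1=1-(d_j-2k_j)>0,
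\]
a contradiction.
\end{proof}

If a closure is a polyhedron, its facets are limits of cuts; compare~\cite[Lemma~3]{Zhu}. We need a version that keeps track of the multiplier. It allows continuous variables, for later use.

\begin{lemma}\label{lem:limit}
Let $Q$ be a mixed-integer program and $X$ an affine subspace. Suppose that $\agg(Q)\cap X$ is a polyhedron of dimension $\dim X$, and that $\psi\le0$ defines one of its facets. Then there is a nonzero $\lambda\in\R^m_+$ such that $\psi\le0$ at all points of $X\cap(\Z^n_+\times\R^p_+)$ with $\lambda^T(Ax+Gy-b)<0$.
\end{lemma}
\begin{proof}
Take $q$ in the relative interior of the facet, and points $q_t\in X\setminus\agg(Q)$ tending to $q$. Choose $\lambda_t\ge0$ with $\one^T\lambda_t=1$ and $q_t\notin\agg(Q^{\lambda_t})$. There are affine functions $\psi_t$ on $X$, with gradient of norm one, that vanish at $q_t$ and are nonpositive on $\agg(Q^{\lambda_t})\cap X$.

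On a subsequence, $\lambda_t\to\lambda$ and $\psi_t$ converges. Its limit supports $\agg(Q)\cap X$ at $q$, so it is a positive multiple of $\psi$. Any point as in the statement eventually lies in $\agg(Q^{\lambda_t})$, and hence satisfies $\psi\le0$.
\end{proof}

Now let $u,v,w$ be affine functions on $\R^n$ with integer coefficients, where $v$ is one of the coordinates. Then $g_1,g_2,\varphi$ become functions on $\R^n$.

\begin{lemma}\label{lem:gadget}
Let $Q=\{x\ge0:g_1\le0,\ g_2\le0,\ A'x\le b'\}$, where the last system may be absent. Suppose that there are a nonzero $r\in\Z^n_+$ and an affine map $\xi:\R^3\to\R^n$ with integer coefficients such that
\begin{enumerate}[(i)]
\item $(u,v,w)$ takes the value $q$ at $\xi(q)+\tau r$, for all $q\in\R^3$ and $\tau\in\R$;
\item for each $q\in[0,6]\times[0,4]\times\R$, we have $\xi(q)+\tau r\ge0$ for large $\tau$;
\item $A'r\le0$, and $A'\xi(q)<b'$ for all $q\in[0,6]\times[0,4]\times[-1,1]$.
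\end{enumerate}
Then $\agg(Q)$ is not a polyhedron.
\end{lemma}
\begin{proof}
Choose $\gamma$ with $2(|g_2|+23)\le\gamma(1+\one^Tx)$ on $\R^n_+$. By Lemma~\ref{lem:approx}, the aggregated row $Mg_1+g_2\le0$ yields the inequality
\[
\varphi+\tfrac M{15}g_1\le\tfrac\gamma M(1+\one^Tx),
\]
valid for $\agg(Q)$. Letting $M\to\infty$ shows that $\varphi\le0$ on $\agg(Q)\cap\{g_1=0\}$.

Let $X:=\xi(\R^3)+\R r$, with coordinates $(u,v,w,\tau)$. For a large integer $\tau$, the five points
\[
(0,0,0,\tau),\quad(0,0,0,\tau+1),\quad(6,4,1,\tau),\quad(0,1,0,\tau),\quad(0,0,-1,\tau)
\]
are affinely independent integer points of $Q$. The first three affinely span the plane $X\cap\{g_1=\varphi=0\}$. If we start at their barycenter and increase $w$, we leave $\agg(Q)$ immediately.

Suppose that $\agg(Q)$ is a polyhedron. Then some facet-defining inequality of $\agg(Q)\cap X$ is tight at this barycenter and has a positive coefficient on $w$. It is tight on the whole plane, so after scaling it reads $\varphi+\beta g_1\le0$.

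Let $\ell\le0$ be the aggregated row given by Lemma~\ref{lem:limit}. By (iii), the function $\ell\circ\xi$ satisfies the hypothesis of Lemma~\ref{lem:nolift}, and $\ell$ does not increase along $r$. Let $q$ be the point supplied by that lemma. For a large integer $\tau$, the point $\xi(q)+\tau r$ lies in $X\cap\Z^n_+$, and has $\ell<0$ and $\varphi+\beta g_1>0$. This contradicts Lemma~\ref{lem:limit}.
\end{proof}

The choice $(u,v,w)=(x_1,x_2,x_3-x_4)$, $\xi(q)=(q,0)$ and $r=(0,0,1,1)$ proves that the closure of~\eqref{eq:example} is not a polyhedron. The same configuration fits into every cone that is not tame.

\begin{proof}[Proof of Theorem~\ref{thm:pure}(b)]
Write $C=\{x\ge0:A'x\le0\}$ with $A'$ integral. Let $F$ be a face violating tameness, let $r$ be an integer point in its relative interior, and let $\sigma:=\supp(F)$. Then $r\ne0$, and we may assume that $n\notin\sigma$. Put $v:=x_n$.

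Take the rows of $A'$ that vanish at $r$, and restrict them to $\R^\sigma$. They generate a cone $\Gamma$ of dimension $|\sigma|-\dim F$. Each integer vector of $\Gamma$ extends to an integer linear form on $\R^n$ that is nonpositive on $C$ and zero at $r$. Indeed, take the corresponding combination of rows, and round down its coefficients outside $\sigma$.

If $\dim\Gamma\ge2$, choose a two-dimensional rational subcone of $\Gamma$. It contains a basis of the lattice of all integer points in its span. Let $u$ and $w$ be the extensions of the two basis vectors. Then $(u,w)$ maps $\Z^\sigma$ onto $\Z^2$.

If $\dim\Gamma=1$, then $n-|\sigma|\ge2$, and we may assume that $n-1\notin\sigma$. Let $w$ be the extension of a primitive integer vector of $\Gamma$, so that $w$ maps $\Z^\sigma$ onto $\Z$. Put $u:=6-x_{n-1}$.

In both cases, this surjectivity gives an affine right inverse $\xi$ of $(u,v,w)$ with integer coefficients. We can choose it so that its only nonzero coordinates outside $\sigma$ are $\xi_n=v$ and, in the second case, $\xi_{n-1}=6-u$. Conditions (i) and (ii) of Lemma~\ref{lem:gadget} then hold, and (iii) holds for a sufficiently large integer vector $b'$. The resulting $Q$ has a non-polyhedral closure. Its recession cone is $C$, because the linear parts of $g_1$ and $g_2$ are nonpositive on $C$.
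\end{proof}

\section{Mixed-Integer Programs}\label{sect:mixed}

We now consider $Q=\{(x,y)\in\R^n_+\times\R^p_+:Ax+Gy\le b\}$, where only $x$ must be integral. The signs in $G$ are unrestricted. In contrast with Theorem~\ref{thm:pure}, boundedness no longer guarantees polyhedrality.

\begin{theorem}\label{thm:mixed}
If $n\le3$, or $A\ge0$, or $A\le0$, then $\agg(Q)$ is a rational polyhedron for all $G$ and $b$. For $n=4$ and $p=1$, there is a polytope $Q$ such that $\agg(Q)$ is not a polyhedron.
\end{theorem}

Cover $\R^m_+$ by finitely many rational polyhedral cones, on each of which no entry of $\lambda^TG$ takes both signs. Aggregating with the integer generators of one such cone gives a relaxation of $Q$, and $\agg(Q)$ is the intersection of the closures of these relaxations. Each relaxation inherits the hypothesis of Theorem~\ref{thm:mixed}. So in the positive results we may assume that every column of $G$ is nonnegative or nonpositive.

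Let $G^-$ be the entrywise positive part of $-G$, and define
\[
\omega(x,y):=((1,x),G^-y).
\]
Then $\omega(Q)\subseteq E$. The next lemma rests on the familiar reduction of a knapsack set to a single continuous variable; see~\cite{MW}.

\begin{lemma}\label{lem:continuous}
If $(x,y)\in\agg(Q)$, then $\omega(x,y)$ satisfies every cut. Conversely, if $(x,y)\in Q$ and $\omega(x,y)\in H(T)$ for a finite $T\subseteq S$, then $(x,y)\in\agg(Q)$.
\end{lemma}
\begin{proof}
Every point of $Q^\lambda$ satisfies $\lambda^TG^-y\ge h_\lambda(1,x)^+$. So a cut $(f,\lambda)$ gives a linear inequality $f(1,x)+\lambda^TG^-y\ge0$ that is valid for $\agg(Q^\lambda)$. This proves the first statement.

For the second, fix $\lambda\in\R^m_+$, and let $\eta:=\lambda^TG^-y$. By Lemma~\ref{lem:test}, $(x,\eta)$ is a convex combination, with positive weights, of points $(x^j,\eta_j)\in Y_\lambda$. Write $y=y'+y''$, where $y'$ is supported on the columns of $G$ that have a negative entry, and $y''$ on the others. Put
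\[
\delta:=\eta-h_\lambda(1,x)\ge\lambda^TGy''\ge0,\qquad\delta_j:=\eta_j-h_\lambda(1,x^j)\ge0.
\]
Define $y^j:=(\eta_j/\eta)y'+(\delta_j/\delta)y''$. If a denominator is zero, so are all its numerators, and we read the quotient as $1$. Then $\lambda^TGy^j\le-\eta_j+\delta_j=-h_\lambda(1,x^j)$, so $(x^j,y^j)\in Q^\lambda$. The same weights combine these points to $(x,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Suppose that some $K$-cut does not lift, and take $h,L,r,r'$ from Lemma~\ref{lem:lift}. Since $h(r)>0>h(r')$, the matrix $A$ has entries of both signs. Moreover, with $\sigma=\supp(r+r')$, the chain~\eqref{eq:chain} holds with the line through $r+r'$ in place of $\lin(F)$. Hence $n\ge4$.

Under each of the three hypotheses, therefore, every $K$-cut lifts. Lemma~\ref{lem:induction} with $I_0=\emptyset$ gives a finite set $\Phi$ of cuts. By Lemma~\ref{lem:continuous}, $\agg(Q)=Q\cap\omega^{-1}(\Pi(\Phi))$, which is a rational polyhedron.

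For the last assertion, let $(u,v,w)=(x_1,x_2,x_3-x_4)$ and
\[
Q:=\{(x,y)\in\R^4_+\times\R_+:\ g_1\le0,\quad g_2\le y,\quad\one^Tx+y\le12\}.
\]
As in Lemma~\ref{lem:gadget}, letting $M\to\infty$ in Lemma~\ref{lem:approx} shows that $\varphi\le y$ on $\agg(Q)\cap\{g_1=0\}$. The feasible points
\[
(0,0,0,0;0),\quad(0,0,1,1;0),\quad(6,4,1,0;0),\quad(3,2,1,0;1)
\]
affinely span $\{g_1=0,\ \varphi=y\}$. Together with $(0,1,0,0;0)$ and $(0,0,0,0;1)$, they affinely span $\R^5$. Decreasing $y$ from the barycenter of the four points leaves $\agg(Q)$ immediately. So if $\agg(Q)$ is a polyhedron, it has a facet $\varphi+\beta g_1\le y$.

Take $\lambda$ from Lemma~\ref{lem:limit}. If $\lambda_3>0$, then for small $\varepsilon>0$ the point $(3,2,1,0;1-\varepsilon)$ satisfies the aggregated row strictly and violates the facet. Hence $\lambda_3=0$. Apply Lemma~\ref{lem:nolift} to $\lambda_1g_1+\lambda_2g_2$ to obtain $(u,v,w)$. The point $(u,v,w^+,(-w)^+;0)$ satisfies the aggregated row strictly and violates the facet, a contradiction.
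\end{proof}

In our examples, polyhedrality breaks down as a proper face of $Q$ is approached. This is the only way it can break down.

\begin{theorem}\label{thm:local}
Let $Q$ be any mixed-integer program, and let $B_0$ be a polytope contained in the relative interior of a face of $Q$, possibly $Q$ itself. Then $\agg(Q)\cap B_0$ is a polytope.
\end{theorem}
\begin{proof}
Each inequality valid for $Q$ is tight either everywhere or nowhere on $B_0$. We use only this property, which passes to relaxations of $Q$. So we may again assume that every column of $G$ is nonnegative or nonpositive.

Choose $I$ and $J$ maximal with $\omega(B_0)\subseteq E_{I,J}$, and let $K:=I\cap J$. The cone $B:=\cone(\omega(B_0))$ meets each $E_{I',J'}$ with $(I',J')\succ(I,J)$ only in the origin. By Lemmas~\ref{lem:interior} and~\ref{lem:continuous}, there is a finite set $\Phi$ of $K$-cuts with
\[
B_0\cap\omega^{-1}(\Pi(\Phi))\subseteq\agg(Q)\cap B_0.
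\]

For equality, it suffices to show that a point of $E_{K,K}$ satisfying all cuts satisfies all $K$-cuts. We use induction on $|K|$, the case $K=\emptyset$ being trivial. Let $(f,\mu)$ be a $K$-cut and $i\in K$. For rational $\gamma>0$, put $f_\gamma(z):=f(z)+\gamma\one^Tz$. The function $f_\gamma+h_\mu^+$ is positive on $S_K\setminus\{0\}$, so $(f_\gamma,\mu)$ lifts along $i$ by Lemma~\ref{lem:lift}(ii). By induction, our point satisfies the lifted pair, and hence also $(f_\gamma,\mu)$. Letting $\gamma\to0$ completes the proof.
\end{proof}

\end{document}
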